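# Removable Noise Correlation in the Optimal Filtering of Scalar Time-Homogeneous Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the observation in a filtering problem with correlated noise has the law of some signal, of any kind, observed in independent white noise. The state is a scalar nonexplosive diffusion with constant noise coefficients, and the drift and sensor are time-independent and $C^1$. For a deterministic initial state, this happens exactly when the sensor is constant or the model lies in one of two explicit families. In both families the state is itself an exact filter, either of Beneš type or for a finite birth-death chain. For a stationary state on an infinite horizon, it happens exactly when the model or its time reversal is on the same list. We also settle the question for all priors and finite horizons when the derivatives of the drift and sensor have bounded support.

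## 1 Introduction

This work concerns a state $U_t$ and an observation $V_t$ that are driven in part by the same noise. We want to know whether this correlation can be seen in the law of $V$ alone.

Bao, Cao and Han [1] solve the filtering problem for such a model by a diffusion $X$, the backward doubly stochastic equation
$$-dY_t=-Z_t\,dW_t+\Big(h(X_t)Y_t+\frac{\tilde\rho}{\sigma}Z_t\Big)\,d\overleftarrow V_t ,$$
and a time-inverse adjoint system. The correlation $\tilde\rho/\sigma$ enters only through the last $Z$ term. Without that term, the likelihood of the observation is an average of weights $\exp(\int S\,dV-\frac12\int S^2dt)$ over signals $S=h(X)$ generated independently of $V$. It is natural to ask whether the $Z$ term can be traded for a different forward process. That is, does $V$ have the law of $A+\beta$, with $\beta$ a Brownian motion and $A$ an arbitrary independent process? If so, we call the correlation *removable*.

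For stationary Gaussian models the question is spectral and belongs to stochastic realization theory [10]. For nonlinear models, Srinivasan, Gupta and Honnappa [14] showed that correlation makes the joint law of state and observation singular with respect to the product of its marginals. This concerns the given state and leaves open the use of another signal. The question also turns out to involve finite-dimensional filters. The constructions of Wonham [17], Beneš [2], Daum [4] and Brigo [3], and the nonexistence theorem of [7], all start from a prescribed class of Markov signals. Here nothing is assumed about the signal. To our knowledge the nonlinear question has not been studied before.

In this paper we treat scalar time-homogeneous models under Assumption 2.1 and prove three results.

* For a deterministic initial state, the correlation is removable exactly for the three families of Section 2.3 (Theorem 3.5). The last family yields scalar exact filters for birth-death chains with any finite number of states. These appear to be new for three or more states.
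* For a positive recurrent state, the correlation is removable on $[0,\infty)$ for some prior exactly when the model or its time reversal is in one of these families (Theorem 3.7).
* If $b'$ and $h'$ have bounded support, as in the main theorem of [1], the correlation is removable only when $V$ is a Brownian motion with constant drift. We list these cases for all priors (Theorem 3.8).

The proof builds an intertwining in the sense of Rogers and Pitman [13], which leads to the symbol $F(x)+sR(x)$ of an affine process [5]. The lattice argument in Theorem 3.3 follows an idea of Krühner and Larsson [9]. Riccati equations driven by the observation were used for approximate filtering of affine signals by Gonon and Teichmann [6].

Section 2 formulates the problem and collects the tools. Section 3 contains the results and their proofs, and Section 4 has some closing remarks.

## 2 Preliminaries

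### 2.1 The filtering model and removable correlation

Let $W$ and $B$ be independent scalar Brownian motions, independent of $U_0\sim\nu$, and consider
$$dU_t=b(U_t)\,dt+\rho\,dW_t+\tilde\rho\,dB_t,\qquad dV_t=h(U_t)\,dt+dB_t,\qquad V_0=0. \tag{2.1}$$
The following assumption is in force throughout.

**Assumption 2.1.** *The functions $b,h$ belong to $C^1(\mathbb R)$, and $U$ does not explode. The coefficients $\rho,\tilde\rho$ are constants with $\tilde\rho\ne0$ and $\rho^2+\tilde\rho^2=1$.*

The last equality only fixes the unit of length. We write $\mathbb E_\nu$ for expectation, $\mathbb E_x$ when $\nu=\delta_x$, and $P_t$ for the semigroup of $U$, whose generator is $L=\frac12\partial^2+b\partial$. The law of the solution is weakly continuous in $x$. For $t>0$ the law of $U_t$ is equivalent to Lebesgue measure.

We say that the correlation is *removable* on a time interval, for the prior $\nu$, if $V$ has there the same finite-dimensional distributions as $A+\beta$. Here $\beta$ is a standard Brownian motion and $A$ is any process independent of $\beta$.

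Put
$$\eta=h/\tilde\rho,\qquad R=b-\eta,\qquad \bar W=\rho W+\tilde\rho B,\qquad O_t=\int_0^t\eta(U_r)\,dr+\bar W_t .$$
Then
$$dU_t=R(U_t)\,dt+dO_t, \tag{2.2}$$
so $U$ is determined pathwise by $U_0$ and $O$. For real step functions $\lambda$ with bounded support, define
$$\Gamma_\nu(\lambda)=e^{\frac12\int\lambda^2dt}\,\mathbb E_\nu\, e^{i\int\lambda\,dO},\qquad \Gamma_x=\Gamma_{\delta_x}.$$

**Lemma 2.2.** *On a given time interval the following are equivalent: the correlation is removable; $\Gamma_\nu$ is positive definite; $O$ has the law of $A+\beta$ with $A$ continuous and independent of $\beta$.*

*Proof.* We have $V=\tilde\rho\, O+\rho W^\perp$, where $W^\perp=\rho B-\tilde\rho W$ is a Brownian motion independent of $O$. Hence
$$e^{\frac12\int\lambda^2}\,\mathbb E_\nu e^{i\int\lambda\,dV}=\Gamma_\nu(\tilde\rho\lambda).$$
The theorems of Bochner and Kolmogorov now give the equivalences, apart from continuity of $A$. On the rationals, both $A+\beta$ and $\beta$ are a.s. locally uniformly continuous. So is $A$, and we extend it by continuity. $\square$

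From now on $A$ denotes the signal in the decomposition of $O$. By Lemma 2.2, removability is preserved under mixtures and weak limits of priors. It is also preserved when a constant is added to $\eta$.

**Lemma 2.3.** *Suppose that $O=A+\beta$ as above on an interval containing $[t,t+T']$. Suppose that $U_t$ has full support and is a.s. a function of the path of $O$ before time $t$. Then, given that path, $A_{t+\cdot}-A_t$ has characteristic functional $\Gamma_{U_t}$. Moreover, $\Gamma_x$ is positive definite on $[0,T']$ for every $x$.*

*Proof.* Let $\mathcal G$ be generated by the path of $O$ before $t$, and let $\lambda$ be supported in $[t,t+T']$. The increments of $\beta$ after $t$ are independent of $A$ and $\mathcal G$ jointly. Together with the Markov property of $U$, this gives
$$\mathbb E\big[e^{i\int\lambda\,dA}\,\big|\,\mathcal G\big]=e^{\frac12\int\lambda^2}\,\mathbb E\big[e^{i\int\lambda\,dO}\,\big|\,\mathcal G\big]=\Gamma_{U_t}(\lambda(t+\cdot)).$$
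Thus each inequality $\sum c_j\bar c_l\,\Gamma_x(\lambda_j-\lambda_l)\ge0$ holds on a dense set of $x$, and by continuity for all $x$. $\square$

We shall also use
$$\psi(x)=\exp\int_0^x\eta,\qquad F=-\tfrac12\eta'-\tfrac12\eta^2-R\eta,\qquad \Psi_s=F+sR\quad(s\in\mathbb R). \tag{2.3}$$
Direct computation gives, for $g\in C^2$,
$$\psi L(g/\psi)=\tfrac12g''+Rg'+Fg,\qquad \tfrac12\psi''+R\psi'+F\psi=0,\qquad R^2-2F=b^2+\eta'. \tag{2.4}$$

### 2.2 Laplace transforms

By a *Laplace transform* we mean a function $\hat m(x)=\int e^{xs}m(ds)$ that is finite on all of $\mathbb R$, with $m$ a nonnegative measure. It extends to an entire function and determines $m$.

**Proposition 2.4.**

1. *A continuous function $g$ on $\mathbb R$ with $\sum a_ja_l\,g(x_j+x_l)\ge0$ for all finite real families is a Laplace transform.*
2. *An entire function $g$ such that $a\mapsto g(ia)$ is positive definite is a Laplace transform.*
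3. *A distributional limit of Laplace transforms is a Laplace transform.*
4. *A positive solution of $H_\tau+\frac12H_{yy}=0$ on $(0,\infty)\times\mathbb R$ has the form $\int e^{zy-z^2\tau/2}\varpi(dz)$ with $\varpi\ge0$.*

Item 1 is the Bernstein–Widder theorem [15], and item 4 is due to Widder [16]. Item 2 follows from Bochner's theorem and the fact that a measure with an entire Fourier transform has all exponential moments. For item 3, test against a nonnegative even function supported in $\{N\le|x|\le N+1\}$. This bounds the integrals of $e^{N|s|}$ uniformly, for each $N$. A subsequence of the measures therefore converges weakly, together with its transforms.

### 2.3 Three families of models

We single out the following pairs $(b,\eta)$. In them $c_1,c_2$ are real constants.

**(C) Constant sensors.** The function $\eta$ is constant.

**(B) Beneš type.** For some $k\ge q\ge0$ and $q_0\in\mathbb R$,
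$$b'+b^2=(qx+q_0)^2+c_1,\qquad \eta=b+kx+c_2 .$$

**(W) Wonham type.** For some integer $n\ge1$, some $\delta>0$, and some $\alpha,\alpha'\ge0$ not both zero,
$$\eta=c_2+\Big(\log\sum_{j=0}^n m_je^{j\delta x}\Big)',\qquad b=\eta-c_2+c_1+\alpha e^{-\delta x}-\alpha'e^{\delta x}.$$
Here $m_0,\dots,m_n>0$ and $m_{-1}=m_{n+1}=0$, and for some $\kappa\in\mathbb R$,
$$\big(\tfrac12j^2\delta^2+c_1j\delta\big)m_j+\alpha\delta(j+1)m_{j+1}+\alpha'\delta(n-j+1)m_{j-1}=\kappa m_j,\qquad 0\le j\le n. \tag{2.5}$$

If $\alpha\alpha'>0$, the Perron–Frobenius theorem gives a positive solution of (2.5), unique up to scale, for every choice of the other parameters. Recurrences of this kind are familiar from quasi-exactly solvable potentials [12].

## 3 Removable Correlation and Exact Filters

We first show that removability forces an exponential family structure. We then classify the models that have this structure. Finally we treat stationary states by time inversion, and bounded coefficients by a direct argument.

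### 3.1 An exponential family attached to the state

For $f\in C_b(\mathbb R)$ put
$$u_f(r,x,\xi)=e^{\xi^2r/2}\,\mathbb E_x\big[e^{i\xi O_r}f(U_r)\big].$$
For every $\chi\in C_c^2(\mathbb R)$,
$$\int \big(u_f(r,x,\xi)-f(x)\big)\chi\,dx=\int_0^r\!\!\int u_f(r',x,\xi)\big[L^*\chi+i\xi(\eta\chi-\chi')\big]\,dx\,dr'. \tag{3.1}$$
For $b,\eta,f\in C_c^\infty$ this is the backward Kolmogorov equation of $(U,O)$. In general, approximate $b,\eta$ in $C^1_{\rm loc}$, and approximate $f$ boundedly and locally uniformly. Nonexplosion and dominated convergence then give (3.1).

**Lemma 3.1.** *Let $f\in C_b$ and $r_0>0$. Suppose that $\xi\mapsto u_f(r,x,\xi)$ is positive definite for all $x$ and all $r\le r_0$. Then $\psi f$ is a Laplace transform $\hat m_f$. For every $a\in\mathbb R$, as $r\downarrow0$,*
$$u_f(r,\cdot,a/r)\longrightarrow \hat m_f(\cdot+ia)/\psi\qquad\text{weakly}^*\text{ in }L^\infty(\mathbb R). \tag{3.2}$$

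*Proof.* Positive definiteness gives $|u_f(r,x,\xi)|\le u_f(r,x,0)\le\|f\|_\infty$, uniformly in $\xi$. For $|a|\le r_0/\varepsilon$ set
$$v_\varepsilon(a,x)=u_f\big(\varepsilon|a|,x,\varepsilon^{-1}\operatorname{sgn}a\big).$$
Then $v_\varepsilon(0,\cdot)=f$, and (3.1) gives
$$\frac{d}{da}\int v_\varepsilon\chi\,dx=\int v_\varepsilon\big[\varepsilon(\operatorname{sgn}a)L^*\chi+i(\eta\chi-\chi')\big]dx .$$
So the functions $a\mapsto\int v_\varepsilon\chi\,dx$ are Lipschitz, uniformly in $\varepsilon\le1$. Every sequence $\varepsilon\to0$ therefore has a subsequence along which $v_\varepsilon(a,\cdot)$ converges weakly$^*$ for all $a$. The limit $v(a,\cdot)$ is weakly$^*$ continuous in $a$.

Replacing $\chi$ by $\psi\chi$ shows that
$$\partial_a(\psi v)=i\,\partial_x(\psi v)$$
in the sense of distributions on $\mathbb R^2$. This is the Cauchy–Riemann equation. Hence there is an entire function $g$ with $\psi\,v(a,\cdot)=g(\cdot+ia)$ for every $a$. Since $g=\psi f$ on $\mathbb R$, the limit does not depend on the subsequence.

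For $a\ne0$, take $\varepsilon=r/|a|$. This gives $u_f(r,\cdot,a/r)\to g(\cdot+ia)/\psi$ weakly$^*$, and the same is clear for $a=0$. Consequently $a\mapsto\int\chi(x)\,g(x+ia)\,\psi(x)^{-1}dx$ is positive definite whenever $\chi\ge0$. Let $\chi$ concentrate at $0$ and apply Proposition 2.4(2). $\square$

**Theorem 3.2.** *Suppose that the correlation is removable on some interval $[0,T]$, $T>0$, for one deterministic initial state. Then:*

*(a) $\psi=\hat m$ for a probability measure $m$.*

*(b) For each $s\in\operatorname{supp}m$, the distribution $\Psi_s''$ is a Laplace transform.*

*Proof.* By (2.2), Lemma 2.3 applies at time $T/2$. So for each $x$, $\Gamma_x$ is the characteristic functional of a process $A$ on $[0,T/2]$. Denote the corresponding expectation by $\mathbb M_x$.

**(i)** We have $u_1(r,x,\xi)=\mathbb M_xe^{i\xi A_r}$, so Lemma 3.1 with $f=1$ proves (a). Define the probability kernel
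$$K(x,ds)=e^{xs}m(ds)/\psi(x). \tag{3.3}$$
By (3.2) and Lévy's continuity theorem, for each probability density $\chi$ and each $\varphi\in C_b$,
$$\int\chi(x)\,\mathbb M_x\varphi(A_\varepsilon/\varepsilon)\,dx\longrightarrow\int\chi\,K\varphi\,dx\qquad(\varepsilon\downarrow0). \tag{3.4}$$

**(ii)** Fix $0<t<T/4$ and $0\le\varphi\in C_b$. For small $\varepsilon$, the Markov property gives
$$f_\varepsilon(x):=\mathbb M_x\,\varphi\Big(\frac{A_{t+\varepsilon}-A_t}{\varepsilon}\Big)=\mathbb E_x\big[\mathbb M_{U_t}\varphi(A_\varepsilon/\varepsilon)\big]$$
and, for $r\le T/4$,
$$u_{f_\varepsilon}(r,x,\xi)=\mathbb M_x\Big[e^{i\xi A_r}\varphi\Big(\frac{A_{r+t+\varepsilon}-A_{r+t}}{\varepsilon}\Big)\Big].$$
Both identities are immediate for $\varphi(s)=e^{ias}$. They extend to all $\varphi\in C_b$ by uniqueness of the Fourier transform.

The second identity shows that $u_{f_\varepsilon}$ is positive definite in $\xi$. The first identity and (3.4), with $\chi$ the density of $U_t$, show that $f_\varepsilon\to P_tK\varphi$ boundedly and pointwise. Hence Lemma 3.1 applies to $P_tK\varphi$, and $\psi P_tK\varphi$ is the Laplace transform of a measure.

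This measure is additive and positively homogeneous in $\varphi$, and it equals $m$ for $\varphi=1$. It is therefore at most $\|\varphi\|_\infty m$. We obtain a positive linear map $\mathcal Q_t:C_b\to L^\infty(m)$ with
$$\psi(x)\,P_tK\varphi(x)=\int e^{xs}\,\mathcal Q_t\varphi(s)\,m(ds). \tag{3.5}$$

**(iii)** Let $J(z)=\sum_jc_je^{x_jz}$ be a finite real sum with $J\ge0$ and $J(0)=0$. Let $0\le\varphi\in C_c$, and put $\varphi_j(s)=\varphi(s)e^{-x_js}$. For each $s_0$,
$$\sum_jc_je^{x_js_0}\,\mathcal Q_t\varphi_j=\mathcal Q_t\big(J(s_0-\cdot)\varphi\big)\ge0\qquad m\text{-a.e.}$$
Using rational $s_0$ and continuity, we may choose the exceptional set for the left side independently of $s_0$. Evaluate at $s=s_0$ and integrate against $m$. By (3.5),
$$\sum_jc_j\,\psi(x_j)\,P_tK\varphi_j(x_j)\ge0 .$$
At $t=0$ this sum equals $J(0)\int\varphi\,dm=0$.

For bounded $g\in C^2$ we have $(P_tg-g)/t\to Lg$ pointwise. This follows from Dynkin's formula, since the probability of leaving a fixed neighbourhood of the starting point by time $t$ is $o(t)$. Differentiating the sum at $t=0$, and using (2.4) and $\sum c_j=0$, we get
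$$0\le\sum_jc_j\int\Big(\frac{s^2}2+\Psi_s(x_j)\Big)\varphi(s)\,m(ds)=\int\sum_jc_j\Psi_s(x_j)\,\varphi(s)\,m(ds).$$
Thus $\sum_jc_j\Psi_s(x_j)\ge0$ for all $s\in\operatorname{supp}m$.

Now take $J(z)=(e^{\varepsilon z}-1)^2\big(\sum_la_le^{y_lz}\big)^2$. By Proposition 2.4(1),
$$\varepsilon^{-2}\big(\Psi_s(x+2\varepsilon)-2\Psi_s(x+\varepsilon)+\Psi_s(x)\big)$$
is a Laplace transform. Letting $\varepsilon\to0$ and using Proposition 2.4(3) proves (b). $\square$

### 3.2 The classification

**Theorem 3.3.** *If conclusions (a) and (b) of Theorem 3.2 hold, then $(b,\eta)$ belongs to (C), (B) or (W).*

*Proof.* Let $\Sigma=\operatorname{supp}m$, and let $I$ be its convex hull. If $\Sigma$ is one point, we are in (C). Assume otherwise. The functions $\eta(x)$ and $\eta'(x)$ are the mean and variance of $K(x,\cdot)$. So $\eta'>0$, and $\eta$ increases from $\inf\Sigma$ to $\sup\Sigma$. By (2.3) and (2.4),
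$$F+\eta R\le-\tfrac12\eta^2\le0,\qquad 2F\le R^2. \tag{3.6}$$

Using (b) at two points of $\Sigma$, we see that $F''$ and $R''$ are transforms of signed measures $\Pi^F$ and $\Pi^R$ with all exponential moments. In particular $F$ and $R$ are entire. Moreover,
$$\Pi_s:=\Pi^F+s\Pi^R\ge0\qquad\text{for all }s\in I.$$

**(i) If $R$ is affine, then (B) holds.** Write $R=-kx-c_2$. Then $\Pi^R=0$ and $\Pi^F\ge0$. By (3.6), $F$ is bounded above by a quadratic, so $\Pi^F$ is carried by $\{0\}$. Thus $F$ is a convex polynomial of degree at most two.

The nonnegative polynomial $R^2-2F$ then equals $(qx+q_0)^2$ plus a constant, with $0\le q\le|k|$. By (2.4) it also equals $b^2+b'+k$. It remains to see that $k\ge0$.

Put $s_0=\eta(0)$. By (3.6), $\Psi_{s_0}\le-(\eta-s_0)R$. If $k<0$, the right side tends to $-\infty$ at both ends of the line. This is impossible because $\Psi_{s_0}$ is convex.

**(ii) If $s\in\Sigma$ and $z\in\operatorname{supp}\Pi_s$, then $s+z\in\Sigma$.** By (2.4) and analytic continuation,
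$$\int\Big(\frac{s^2}2+\Psi_s(\zeta)\Big)e^{\zeta s}\,m(ds)=0,\qquad\zeta\in\mathbb C, \tag{3.7}$$
where
$$\Psi_s(\zeta)=\Psi_s(0)+\Psi_s'(0)\zeta+\int\frac{e^{\zeta z}-1-\zeta z}{z^2}\,\Pi_s(dz).$$
Let $0\le f\in C_c^\infty(\mathbb R\setminus\Sigma)$. Take $\zeta=ia$ in (3.7) and integrate against the Fourier transform of $f$. Fubini's theorem applies because $|\Psi_s(ia)|\le C(1+|s|)(1+a^2)$. All local terms vanish on $\Sigma$, which leaves
$$\int m(ds)\int f(s+z)\,z^{-2}\,\Pi_s(dz)=0 .$$
The inner integral is nonnegative and continuous on $\Sigma$, so it vanishes there. This proves the claim.

**(iii) If $\Sigma$ and the supports of $\Pi^F,\Pi^R$ lie in $\delta\mathbb Z$, then**
$$F=F_0+\int_{z\ne0}z^{-2}e^{xz}\,\Pi^F(dz),\qquad R=R_0+\int_{z\ne0}z^{-2}e^{xz}\,\Pi^R(dz) \tag{3.8}$$
**with constants $F_0,R_0$.** Certainly (3.8) holds with polynomials $F_0,R_0$. The two integrals and $\psi$ have period $\omega=2\pi i/\delta$. Hence (2.4) gives
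$$\big(F_0(x+\omega)-F_0(x)\big)\psi+\big(R_0(x+\omega)-R_0(x)\big)\psi'=0 .$$
The function $\psi'/\psi$ is periodic and nonconstant, so it is not rational. Both differences therefore vanish, and $F_0,R_0$ are constant.

From now on assume that $R$ is not affine, that is, $\Pi^R\ne0$. Then $I\ne\mathbb R$, since $\Pi_s\ge0$ on $I$. Adding a constant to $\eta$ translates $\Sigma$, and replacing $(b,\eta)$ by $(-b(-\cdot),-\eta(-\cdot))$ reflects it. Both operations preserve (a) and (b). It is thus enough to exclude $I=[0,\infty)$ and to treat $I=[0,\ell]$.

**(iv) The case $I=[0,\infty)$ does not occur.** Here $\Pi^F,\Pi^R\ge0$, so $F$ and $R$ are convex. By (3.6),
$$F\le-\eta R\le C(1+|x|)\,\eta(x)=o(|x|)\qquad(x\to-\infty).$$
By convexity $F$ is nondecreasing. Then (3.6) gives $R\le-\eta/2-F(0)/\eta$ for $x\ge0$, so $R(x)\to-\infty$ as $x\to+\infty$. By convexity again, $R'<0$ and $\int_0^\infty R''<\infty$. Hence $\Pi^R$ is carried by $(-\infty,0)$.

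Pick $-\delta<0$ in the support of $\Pi^R$. By (ii), $s-\delta\in\Sigma$ whenever $0<s\in\Sigma$. Since $\Sigma\subset[0,\infty)$, this forces $\Sigma\subset\delta\mathbb Z$. By (ii) again, $\Pi^F$ and $\Pi^R$ are carried by $\delta\mathbb Z$. Now (3.8) shows that $R$ is bounded below, a contradiction.

**(v) If $I=[0,\ell]$, then (W) holds.** We have $\Pi_s=(1-s/\ell)\Pi_0+(s/\ell)\Pi_\ell$. By (ii), $\Pi_0$ is carried by $[0,\ell]$ and $\Pi_\ell$ by $[-\ell,0]$.

Suppose both were carried by $\{0\}$. Then $\Psi_0$ and $\Psi_\ell$ would be convex polynomials of degree at most two, and (3.6) reads
$$(1-\eta/\ell)\Psi_0+(\eta/\ell)\Psi_\ell\le0 .$$
Dividing by $x^2$ and letting $x\to\pm\infty$ shows that both are affine. Then $R$ would be affine, which we have excluded.

So one of the two supports contains a nonzero point. If $0<\delta\in\operatorname{supp}\Pi_0$, then $s+\delta\in\Sigma$ for every $s\in\Sigma\setminus\{\ell\}$. This forces $\Sigma=\{0,\delta,\dots,n\delta\}$ with $n\delta=\ell$. The same conclusion holds if $0>-\delta\in\operatorname{supp}\Pi_\ell$. Since $\Sigma$ determines $\delta$, the measure $\Pi_0$ is carried by $\{0,\delta\}$ and $\Pi_\ell$ by $\{0,-\delta\}$.

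By (3.8), there are $\alpha,\alpha'\ge0$, not both zero, and constants $\kappa,c_1$ such that
$$F=-\kappa+n\delta\alpha'e^{\delta x},\qquad R=c_1+\alpha e^{-\delta x}-\alpha'e^{\delta x}. \tag{3.9}$$
Put $m_j=m(\{j\delta\})>0$. The coefficient of $e^{j\delta\zeta}$ in (3.7) gives exactly (2.5). $\square$

**Theorem 3.4.** *Let $(b,\eta)$ belong to (C), (B) or (W), and let $U_0=x$. Then $O$ has on $[0,\infty)$ the law of $\int_0^\cdot S_r\,dr+\beta$, where $S$ is right-continuous and independent of $\beta$.*

*Proof.* The case (C) is trivial.

**(B)** Put $b_0(y)=-(qy+q_0)$ and $\eta_0(y)=b_0(y)+ky+c_2$. The slope of $\eta_0$ is $\theta=k-q\ge0$. Let $(U^0,O^0)$ be the linear model with coefficients $(b_0,\eta_0)$, started at $x$. The process $O^0$ is Gaussian, and its derivative has covariance
$$\delta_0(t-r)+\theta^2\operatorname{Cov}(U^0_t,U^0_r)+\theta e^{-q|t-r|}.$$
So $O^0$ has the required form, with $S^0=\eta_0(\tilde U)+\sqrt\theta\,G$. Here $\tilde U$ is a copy of $U^0$, and $G$ is an independent centered Gaussian process with covariance $e^{-q|t-r|}$.

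The function $w=\exp\int(b-b_0)$ satisfies $\frac12w''+b_0w'=\gamma w$, with $\gamma=(c_1+q)/2$. Write
$$U_t^0=\bar x_t+e^{-qt}M_t,\qquad M_t=\int_0^te^{qr}d\bar W_r,\qquad \tau_t=\int_0^te^{2qr}dr,$$
where $\bar x_t$ is the mean of $U^0_t$. The formula
$$H(\tau_t,y)=e^{-\gamma t}\,w(\bar x_t+e^{-qt}y)/w(x)$$
defines a positive solution of $H_\tau+\frac12H_{yy}=0$ on $[0,\infty)\times\mathbb R$, with $H(0,0)=1$. By Proposition 2.4(4), there is a probability measure $\varpi$ such that
$$e^{-\gamma t}\,w(U^0_t)/w(x)=\int e^{zM_t-z^2\tau_t/2}\,\varpi(dz).$$

Use this martingale as a density. By the left side, $\bar W$ acquires the drift $w'/w=b-b_0=\eta-\eta_0$, so we obtain the model $(b,\eta)$. By the right side, the new law is a mixture over $z\sim\varpi$ of laws under which $\bar W$ has the deterministic drift $ze^{qt}$. Since $O^0$ is affine in $\bar W$, this drift adds to $O^0$ a function $z\int_0^tg_r\,dr$, with $g$ deterministic and continuous. Hence $S=S^0+zg$ works, with $z\sim\varpi$ independent of $S^0$.

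**(W)** We may take $c_2=0$. By (2.4) and (2.5), $F$ is given by (3.9). Let $S$ be the birth-death chain on $\{0,\delta,\dots,n\delta\}$ with initial law $K(x,\cdot)$ and rates
$$j\to j+1:\ \ \alpha\delta(j+1)\frac{m_{j+1}}{m_j},\qquad\qquad j\to j-1:\ \ \alpha'\delta(n-j+1)\frac{m_{j-1}}{m_j}.$$
Let $\mathcal A$ be its generator. By (2.5), the vector $e_y(j)=m_je^{j\delta y}$ satisfies
$$\mathcal A^*e_y(j)=\big(\tfrac12j^2\delta^2+\Psi_{j\delta}(y)\big)e_y(j).$$
By (2.2) and Itô's formula, $p_t=\exp\big(\int_0^tF(U_r)dr\big)e_{U_t}$ therefore solves
$$dp_t(j)=\mathcal A^*p_t(j)\,dt+j\delta\,p_t(j)\,dO_t .$$
Its normalization $\pi_t$ has mean $\bar\pi_t=\sum_jj\delta\,\pi_t(j)=\eta(U_t)$, and
$$d\pi_t(j)=\mathcal A^*\pi_t(j)\,dt+(j\delta-\bar\pi_t)\pi_t(j)\,d\bar W_t,\qquad dO_t=\bar\pi_t\,dt+d\bar W_t .$$
The optimal filter of $S$ and the observation $\int S\,dr+\beta$ solve the same system, driven by the innovation Brownian motion [17]. The coefficients are Lipschitz on the simplex, so the two observations have the same law. $\square$

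We can now state the main result.

**Theorem 3.5.** *Under Assumption 2.1 the following are equivalent.*

1. *The correlation is removable on some interval $[0,T]$, $T>0$, for some deterministic initial state.*
2. *The correlation is removable on $[0,\infty)$ for every prior.*
3. *The pair $(b,h/\tilde\rho)$ belongs to (C), (B) or (W).*

*In that case, let $U_0=x$, realize $O=\int S\,dr+\beta$ as in Theorem 3.4, and let $U$ solve (2.2). Then for each $t>0$,*
$$\mathbb P(S_t\in ds\mid\mathcal F^O_t)=e^{sU_t}m(ds)/\psi(U_t)\qquad a.s. \tag{3.10}$$

*Proof.* Theorems 3.2 and 3.3 give $1\Rightarrow3$. Theorem 3.4 and mixing over the prior give $3\Rightarrow2$. The implication $2\Rightarrow1$ is trivial.

By Lemma 2.3 and right continuity of $S$,
$$\mathbb E[e^{iaS_t}\mid\mathcal F_t^O]=\lim_{r\downarrow0}u_1(r,U_t,a/r)\quad\text{in }L^1 .$$
Since $U_t$ has a density, (3.2) identifies the limit as $\psi(U_t+ia)/\psi(U_t)$. This is (3.10). $\square$

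**Remark.** Theorem 3.5 also classifies scalar filters with constant gain. Let $S$ be any measurable signal with $\mathbb E\int_0^T|S_t|dt<\infty$, observed as $O=\int S\,dr+\beta$ in independent noise. Suppose that $\mathbb E[S_t\mid\mathcal F^O_t]=\eta(U_t)$, where $U$ solves (2.2) from a fixed point, $R,\eta\in C^1$, and the drift $R+\eta$ is nonexplosive. The innovation $O-\int\eta(U)\,dr$ is a Brownian motion [8], so $(R+\eta,\eta)$ belongs to (C), (B) or (W).

For $n=1$, the family (W) consists of Wonham's two-state filters. For an example with $n=2$, let $S$ live on $\{-1,0,1\}$ and start uniformly. Let it jump from $\pm1$ to $0$ at rate $1/6$, and from $0$ to each of $\pm1$ at rate $1/3$. Its filter is proportional to $(e^{-U_t},1,e^{U_t})$, where
$$dU_t=-\tfrac13\sinh U_t\,dt+dO_t,\qquad U_0=0 .$$

### 3.3 Stationary states and the time-inverse model

Assume in this subsection that
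$$\int_{\mathbb R}\exp\Big(2\int_0^xb\Big)dx<\infty . \tag{3.11}$$
Then $U$ has an invariant law $\nu_*$, to which the law of $U_t$ converges for every prior. The stationary process $(U_t)_{t\in\mathbb R}$ is ergodic and reversible. Define
$$O_t=U_t-U_0-\int_0^tR(U_r)\,dr,\qquad t\in\mathbb R .$$
The pair $(U_{-t},O_{-t})$ satisfies the same relation with $-R$ in place of $R$. It is thus the stationary model with coefficients $(b,2b-\eta)$, which we call the *time-inverse model*.

The next lemma is a nonlinear counterpart of the alternative between forward and backward Kalman filters in scalar realization theory [10].

**Lemma 3.6.** *In the stationary model, $U_0$ is a.s. a function of $(O_t)_{t\le0}$, or a.s. a function of $(O_t)_{t\ge0}$.*

*Proof.* Let $\Phi_{r,t}(y)$ be the value at time $t$ of the pathwise solution of (2.2) that equals $y$ at time $r$, in either direction of time. Solutions do not cross, and $\Phi_{r,t}(U_r)=U_t$. For $\varepsilon>0$ put
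$$D_t^\varepsilon=\Phi_{0,t}(U_0+\varepsilon)-U_t\in(0,\infty],$$
with the value $\infty$ after explosion. Define the events
$$\Omega^\pm_\varepsilon=\Big\{\lim_{N\to\infty}\frac1N\int_0^N(D^\varepsilon_{\pm t}\wedge1)\,dt=0\Big\},\qquad\Omega^\pm=\bigcup_{\varepsilon>0}\Omega^\pm_\varepsilon .$$
The events $\Omega_\varepsilon^\pm$ increase as $\varepsilon\downarrow0$. The map $\Phi_{0,t}$ is an increasing homeomorphism between neighbourhoods of $U_0$ and $U_t$. Hence $\Omega^\pm$ are shift invariant, and each has probability $0$ or $1$.

Suppose that $U_0$ is not a function of $(O_t)_{t\ge0}$. Let $(U'_t)_{t\ge0}$ be a conditionally independent copy of $(U_t)_{t\ge0}$ given that path. The event $\{U'_0>U_0\}$ has positive probability, and on it $U'_t=\Phi_{0,t}(U_0')>U_t$ for all $t\ge0$. By the ergodic theorem,
$$\frac1N\int_0^N(\arctan U'_t-\arctan U_t)\,dt\to0\qquad\text{a.s.}$$
On our event the integrand is nonnegative. When $|U_t|\le C$, it is at least a positive constant, depending on $C$, times $(U'_t-U_t)\wedge1$. The asymptotic fraction of time with $|U_t|>C$ tends to $0$ as $C\to\infty$. So $\Omega^+$ has positive probability, and hence probability one. In the same way, $\mathbb P(\Omega^-)=1$ if $U_0$ is not a function of $(O_t)_{t\le0}$.

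If both alternatives of the lemma fail, choose $\varepsilon<1$ with $\mathbb P(\Omega^\pm_\varepsilon)>1/2$. Averaging over time shows that for some $t>0$,
$$\mathbb P(D_t^\varepsilon<\varepsilon)+\mathbb P(D_{-t}^\varepsilon<\varepsilon)>1 .$$
By stationarity, these are the probabilities of the events
$$\{\Phi_{0,t}(U_0+\varepsilon)<U_t+\varepsilon\}\qquad\text{and}\qquad\{\Phi_{t,0}(U_t+\varepsilon)<U_0+\varepsilon\}.$$
The two events are disjoint, because on their intersection two solutions would cross. This is a contradiction. $\square$

**Theorem 3.7.** *Under Assumption 2.1 and (3.11) the following are equivalent.*

1. *The correlation is removable on $[0,\infty)$ for some prior.*
2. *It is removable on $[0,\infty)$ for the prior $\nu_*$.*
3. *At least one of the pairs $(b,\eta)$ and $(b,2b-\eta)$ belongs to (C), (B) or (W).*

*Proof.* If $\Gamma_\nu$ is positive definite on $[0,\infty)$, so is $\Gamma_{\nu P_t}$, by shifting $\lambda$. Letting $t\to\infty$ gives $1\Rightarrow2$, and the converse is trivial.

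By stationarity, statement 2 is equivalent to positive definiteness on all step functions with bounded support in $\mathbb R$. It therefore holds for a model exactly when it holds for the time-inverse model. Theorem 3.5 now gives $3\Rightarrow2$.

If statement 2 holds, then $O=A+\beta$ on all of $\mathbb R$. By Lemma 3.6, Lemma 2.3 applies at $t=0$, either to the model or to its time inverse. That model is then removable from every deterministic initial state, and Theorem 3.5 gives statement 3. $\square$

For example, take $b=-qx$ with $q>0$, and $\eta=\theta x$. The criterion becomes $\theta\ge0$ or $\theta\le-2q$, which is the classical spectral condition.

The time inverse of (C) is the case where $\eta-2b$ is constant. There the stationary observation is a Brownian motion with constant drift. This is the Burke property of reversible diffusions; compare [11].

### 3.4 Bounded coefficients and arbitrary priors

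**Theorem 3.8.** *In addition to Assumption 2.1, let $b,h,b',h'$ be bounded. Let $\nu$ be any prior, and let $T>0$.*

*(a) The correlation is removable on $[0,T]$ if and only if $V$ has there the law of a Brownian motion plus an independent drift that is constant in time and takes at most two values.*

*(b) Suppose also that $b'$ and $h'$ have bounded support. Then the correlation is removable on $[0,T]$ if and only if either $h$ is constant, or $h-2\tilde\rho\,b$ is constant and $\nu$ is invariant for $U$.*

*Proof.* Sufficiency is clear in (a). In (b) it follows from the Burke property above. For necessity, let $O=A+\beta$.

**(i)** By Girsanov's theorem, for real step functions $\lambda$,
$$\mathbb E\,e^{\int\lambda\,dA}=e^{-\frac12\int\lambda^2}\,\mathbb E_\nu e^{\int\lambda\,dO}=\mathbb E_\nu\exp\int\lambda_r\,\eta(U^\lambda_r)\,dr, \tag{3.12}$$
where $dU^\lambda=(b(U^\lambda)+\lambda)\,dr+d\bar W$. Taking large positive and negative multiples of indicators shows that $A$ is Lipschitz with constant $\|\eta\|_\infty$.

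Put $S^\varepsilon_t=(A_{t+\varepsilon}-A_t)/\varepsilon$. For $0<t<T$, use $\lambda=\varepsilon^{-1}(a1_{[0,\varepsilon]}+a'1_{[t,t+\varepsilon]})$ in (3.12). As $\varepsilon\to0$, the two pulses translate the state by $a$ and by $a'$. Bounded convergence gives
$$\lim_{\varepsilon\to0}\mathbb E\,e^{aS_0^\varepsilon+a'S_t^\varepsilon}=\int\nu(dx)\,\frac{\psi(x+a)}{\psi(x)}\;\mathbb E_{x+a}\frac{\psi(U_t+a')}{\psi(U_t)} . \tag{3.13}$$

For $a'=-a$, the product of the two ratios is at most $\exp(2\|\eta\|_\infty|U_t-x-a|)$. Since $b$ is bounded, (3.13) is then bounded uniformly in $a\in\mathbb R$. By Chebyshev's inequality, the bounded variables $S_0^\varepsilon-S_t^\varepsilon$ tend to $0$ in probability. Integrating in $t$ gives $A_t=tS$ for a bounded random variable $S$.

**(ii)** Put $\mu=\nu/\psi$ and $g(y)=\mathbb Ee^{yS}$. The left side of (3.13) equals $g(a+a')$ for every $t$. In particular $g(y)=\int\psi(x+y)\mu(dx)$. Since $\psi(\cdot+a')/\psi\in C_b^2$, we may differentiate (3.13) at $t=0$. By (2.4), with $y=a+a'$,
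$$\int\Big[\tfrac12\psi''(x+y)+R(x+a)\psi'(x+y)+F(x+a)\psi(x+y)\Big]\mu(dx)=0\qquad\text{for all }a,y. \tag{3.14}$$

Average over $a\in[0,N]$. Along a subsequence $N\to\infty$, the averages of the bounded functions $R(x+\cdot)$ and $F(x+\cdot)$ converge to constants $\bar R$ and $\bar F$ independent of $x$. Thus $\frac12g''+\bar Rg'+\bar Fg=0$. So $S$ is a.s. a root of $\frac12s^2+\bar Rs+\bar F$. Since the signal for $V$ is $\tilde\rho A$, this proves (a).

**(iii)** Let $b'$ and $h'$ have bounded support, and let $h$ be nonconstant. For each $a$, the distribution
$$D_a=\big(F(\cdot+a)-F\big)\mu-\big((R(\cdot+a)-R)\mu\big)'$$
has compact support. By (3.14) it annihilates all translates of $\psi$. It therefore has zero convolution with the reflection of the compactly supported function
$$(\partial-\eta(+\infty))(\partial-\eta(-\infty))\psi .$$
This function is not zero. Otherwise $\psi$ would be analytic and equal to an exponential on a half-line, so $\eta$ would be constant. Both Fourier transforms are entire, so $D_a=0$ for all $a$.

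Put $c=F-R'$. We have shown that $c(x+a)\mu(x)-R(x+a)\mu'(x)$ does not depend on $a$. Changing variables from $(x,a)$ to $(x,y)=(x,x+a)$, we see that the distribution $c(y)\mu-R(y)\mu'$ does not depend on $y$.

If $R$ were constant, $F$ would be constant too. By (2.3), $\eta$ would then solve an autonomous first-order equation. Being constant on a half-line, it would be constant, which we have excluded.

So $R$ is nonconstant. Comparing two values of $y$ gives $\mu'=\kappa\mu$ for some $\kappa$, and then $c-\kappa R$ is constant. Thus $\nu$ has a density $p=Ce^{\kappa x}\psi$, and (2.4) gives
$$L^*p=\big(\tfrac12\kappa^2+c-\kappa R\big)p .$$
The flux $\frac12p'-bp=\big(\frac12(\eta+\kappa)-b\big)p$ has derivative $L^*p$, so it is monotone. It is also integrable, so it vanishes. Hence $\eta-2b$ is constant and $\nu$ is invariant. $\square$

## 4 Closing Remarks

For the models of Assumption 2.1, with a deterministic initial state and a nonconstant sensor, the correlation can be removed exactly when the state is an exact filter of type (B) or (W). For a stationary state on an infinite horizon, the only further cases are the time inverses of (C), (B) and (W).

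We have not classified the individual priors for which the correlation is removable when the coefficients are unbounded. Time-dependent coefficients, state-dependent correlation and higher dimensions also remain open.
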